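\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Ran}{\mathit{Ran}}
\newcommand{\PRE}{\mathsf{PRE}}
\newcommand{\sPRE}{\mathsf{sPRE}}
\newcommand{\PO}{\mathsf{PO}}
\newcommand{\LO}{\mathsf{LO}}
\newcommand{\sLO}{\mathsf{sLO}}
\newcommand{\Or}{\mathsf{O}}
\newcommand{\bef}{\vartriangleleft}

\title{A Short Proof of the Classification of Definable Functional Properties over Ordered Multiflow Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Burrieza's classification theorem for the modal-temporal language $L_{T\times W}$. The theorem concerns nine properties of functions and five order types. It says that, over frames with arbitrarily many flows and functions, only totality and surjectivity are definable, and that they are definable only for linear and strict linear orders. The positive part is the commutation of $\square$ with the operator ``throughout the present flow''. The negative part follows from a two-point example and one construction: every frame is a p-morphic image of a frame of the same order type in which each function is defined at a single point. The argument is self-contained and covers the standard and the strict interpretation of the temporal operators at once. It also shows that injectivity, constancy and the four monotonicity conditions add no valid formulas in this setting. A separate section derives the classification of the same nine properties over minimal and uniform-domain frames.
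\end{abstract}

\section{Introduction}

We consider the language $L_{T\times W}$, which has Prior's operators $G,H$ and a modal operator $\square$. Its frames are families of ordered sets, called \emph{flows}, linked by partial functions. The operators $G,H$ move inside a flow, and $\square$ moves along the functions. We ask which properties of the functions can be expressed by the validity of formulas.

The semantics is due to Burrieza and de Guzm\'an \cite{BG02,BG03}, who worked over strict linear orders, with functions that are total or have uniform domains. Burrieza \cite{B26} dropped these restrictions and examined nine properties over five order types. His Main Classification Theorem \cite[Theorem~3.7]{B26} states that exactly four of the forty-five combinations are definable: totality and surjectivity, over linear and over strict linear orders.

The proof in \cite{B26}, which is the only one we know, has two parts. The positive part characterises the properties by inclusions between images of order intervals, translates those inclusions into formulas, and refers to \cite{BG03} for totality. The negative part uses five separately constructed pairs of frames. The strict interpretation of $G,H$, which ignores the present instant, is then obtained by re-examining these arguments.

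Our proof treats both interpretations together and rests on three observations.
\begin{enumerate}
\item Over linear flows, $HA\land A\land GA$ says that $A$ holds throughout the flow. Totality and surjectivity are the two halves of the statement that this operator commutes with $\square$.
\item Without linearity, formulas cannot tell whether two unrelated points share a flow. This makes totality and surjectivity undefinable.
\item Formulas cannot tell whether two arrows belong to the same function. Every function can be split into one-point functions, and on flows with more than one point these have all seven remaining properties.
\end{enumerate}
No interval characterisations are needed, and the counterexamples for the seven properties all come from one function on a three-element chain.

Methodologically, the tools are classical. Preservation under p-morphisms is textbook material \cite{BRV}, and our splitting is a one-step form of unravelling. Commutation axioms are familiar from products of modal logics \cite{GKWZ}. The defining formulas are variants of those in \cite{BG03,B26}. Special cases of the second and third observations are visible in the counterexamples of \cite{B26}: its Figures~1 and~2 regroup three points, and each of its Figures~3--5 splits a two-point function. What we add is the general splitting construction, the single witness, and a direct calculation for the positive cases.

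Section~\ref{sec:language} fixes the definitions. Section~\ref{sec:multiflow} contains the whole proof of the main theorem. Section~\ref{sec:minimal}, which that proof does not use, treats minimal and uniform-domain frames. Section~\ref{sec:conclusions} concludes.

\section{The Language $L_{T\times W}$: Syntax and Semantics}\label{sec:language}

The notions in this section are those of \cite{B26}.

\subsection{Orders and functional properties}

For a relation $Q$ we put $Q(x)=\{y\mid xQy\}$ and $Q(Y)=\bigcup_{x\in Y}Q(x)$. The five \emph{order types} are preorders ($\PRE$), partial orders ($\PO$), linear orders ($\LO$), irreflexive transitive relations ($\sPRE$) and strict linear orders ($\sLO$). We call $\LO$ and $\sLO$ the \emph{linear} types. For a relation $R$ of any of the five types, $x\le y$ means that $xRy$ or $x=y$, and $x<y$ means that $xRy$ and $x\ne y$. The \emph{discrete} order on a set is equality for $\PRE$ and $\PO$, and the empty relation for $\sPRE$.

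The nine properties of a partial function $f\colon T\rightharpoonup T'$ between ordered sets are as follows. \emph{Totality}, \emph{non-totality} and \emph{surjectivity} mean $\Dom(f)=T$, $\Dom(f)\ne T$ and $\Ran(f)=T'$, respectively. The other six are conditions on distinct $x,y\in\Dom(f)$:
\begin{itemize}
\item \emph{injectivity}: $f(x)\ne f(y)$; \emph{constancy}: $f(x)=f(y)$;
\item \emph{monotonicity} (resp.\ \emph{strict monotonicity}): if $x<y$, then $f(x)\le f(y)$ (resp.\ $f(x)<f(y)$);
\item \emph{antitonicity} (resp.\ \emph{strict antitonicity}): if $x<y$, then $f(y)\le f(x)$ (resp.\ $f(y)<f(x)$).
\end{itemize}

\subsection{Syntax}

Formulas are built from propositional variables and $\bot$ by means of $\to$, $\square$, $G$ and $H$. The other Boolean connectives and $\lozenge$ are the usual abbreviations. We also write
\[
UA:=HA\land A\land GA.
\]

\subsection{Functional frames and truth}

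\begin{definition}
A \emph{frame} of type $\Or$ is a triple $\Sigma=(W,\mathcal T,\mathcal F)$. Here $W$ is a nonempty set, and $\mathcal T$ is a family of pairwise disjoint nonempty \emph{flows} $(T_w,R_w)$, $w\in W$, each of order type $\Or$. The set $\mathcal F$ consists of partial functions $f_{wv}\colon T_w\rightharpoonup T_v$ with nonempty domain, at most one for each pair $(w,v)\in W\times W$. The case $w=v$ is allowed.
\end{definition}

Let $X=\bigcup_w T_w$ be the set of points of $\Sigma$. Write $xSy$ if $f(x)=y$ for some $f\in\mathcal F$. For $x,y$ in the same flow $T_w$, write $x\bef y$ to mean $xR_wy$ under the \emph{standard interpretation}, and $x<y$ under the \emph{strict interpretation}. Points of different flows are never related by $\bef$. We fix either interpretation; every argument below applies to both unless we say otherwise.

A \emph{valuation} $h$ assigns a subset of $X$ to each variable. Truth at a point is classical for the Boolean connectives. The formulas $GA$, $HA$ and $\square A$ are true at $x$ when $A$ is true throughout ${\bef}(x)$, ${\bef^{-1}}(x)$ and $S(x)$, respectively. A formula is \emph{valid} in $\Sigma$ if it is true at every point under every valuation.

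\section{Definability in the Ordered Multiflow Setting}\label{sec:multiflow}

\begin{definition}
A frame \emph{has} a property $P$ if all its functions have $P$. The property is \emph{definable in} a class $\mathbb K$ of frames if, for some set $\Gamma$ of formulas, the frames of $\mathbb K$ that have $P$ are exactly those in which all members of $\Gamma$ are valid. It is \emph{definable in} $\Or$ if it is definable in the class of all frames of type $\Or$.
\end{definition}

\begin{definition}
A \emph{p-morphism} from $\Sigma$ to $\Sigma'$ is a map $\pi\colon X\to X'$ such that $\pi(Q(x))=Q'(\pi(x))$ for all $x\in X$ and each $Q\in\{\bef,\bef^{-1},S\}$. We say that $\Sigma$ \emph{covers} $\Sigma'$ if every point of $\Sigma'$ is in the image of some p-morphism from $\Sigma$ to $\Sigma'$.
\end{definition}

The following lemma is standard (cf.\ \cite[Chapter~3]{BRV}).

\begin{lemma}[Preservation]\label{lem:cover}
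If $\Sigma$ covers $\Sigma'$, then every formula valid in $\Sigma$ is valid in $\Sigma'$. Hence, if $\Sigma$ has $P$ and $\Sigma'$ does not, $P$ is not definable in any class containing both frames.
\end{lemma}

\begin{proof}
Given a p-morphism $\pi$ and a valuation $h'$ on $\Sigma'$, put $h(p)=\pi^{-1}(h'(p))$. By induction, a formula is true at $x$ iff it is true at $\pi(x)$; the step for each of $G,H,\square$ is the equation $\pi(Q(x))=Q'(\pi(x))$. So a formula valid in $\Sigma$ is true under $h'$ throughout the image of $\pi$.
\end{proof}

\begin{theorem}[Totality and surjectivity]\label{thm:two}
In $\LO$ and $\sLO$, totality and surjectivity are defined, respectively, by
\[
(\mathit{Tot})\quad \square Up\to U\square p,
\qquad\qquad
(\mathit{Surj})\quad U\square p\to\square Up.
\]
Neither property is definable in $\PRE$, $\sPRE$ or $\PO$.
\end{theorem}

\begin{proof}
\textsc{i. Positive cases.}
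Over linear flows, $UA$ is true at $x$ iff $A$ is true throughout the flow of $x$. So, at $x\in T_w$, the formula $\square Up$ says that $B_x\subseteq h(p)$ and the formula $U\square p$ says that $C_x\subseteq h(p)$, where
\[
B_x=\bigcup\{T_v\mid f_{wv}\in\mathcal F,\ x\in\Dom(f_{wv})\},
\qquad
C_x=\bigcup\{\Ran(f_{wv})\mid f_{wv}\in\mathcal F\}.
\]
Since $h(p)$ may be $B_x$ or $C_x$ itself, $(\mathit{Tot})$ is valid iff $C_x\subseteq B_x$ for all $x$, and $(\mathit{Surj})$ is valid iff $B_x\subseteq C_x$ for all $x$.

Compare the two sets inside each flow $T_v$. If there is no function $f_{wv}$, neither set meets $T_v$. If $f=f_{wv}$ exists, then
\[
C_x\cap T_v=\Ran(f),
\qquad
B_x\cap T_v=\begin{cases}T_v&\text{if }x\in\Dom(f),\\ \varnothing&\text{otherwise.}\end{cases}
\]
As $\Ran(f)\ne\varnothing$, the first of these lies in the second for all $x\in T_w$ iff $f$ is total. As $\Dom(f)\ne\varnothing$, the second lies in the first for all $x\in T_w$ iff $f$ is surjective.

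\smallskip\noindent
\textsc{ii. Negative cases.}
Let $\Sigma_1$ have the two flows $\{a\}$ and $\{b\}$, and let $\Sigma_2$ have the single flow $\{a,b\}$. All orders are discrete, and in each frame the only function is the single pair $a\mapsto a$. The two frames have the same $X$, $\bef$ and $S$, so they validate the same formulas. The function is total and surjective in $\Sigma_1$, and it is neither in $\Sigma_2$.
\end{proof}

For the remaining properties, we let each point remember the point from which it was reached.

\begin{lemma}[Splitting]\label{lem:split}
Every frame $\Sigma$ is covered by a frame $\Sigma^\sharp$ whose flows are copies of flows of $\Sigma$ and whose functions all have one-point domains.
\end{lemma}

\begin{proof}
The flows of $\Sigma^\sharp$ are the sets $T_w\times\{j\}$, for $w\in W$ and $j\in X$, each ordered like $T_w$. For each $f_{wv}\in\mathcal F$, $x\in\Dom(f_{wv})$ and $j\in X$, take the function from $T_w\times\{j\}$ to $T_v\times\{x\}$ that consists of the single pair
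\[
(x,j)\longmapsto(f_{wv}(x),\,x).
\]
Its source and target flows determine $w$, $v$, $j$ and $x$. So there is at most one function from one flow to another, and $\Sigma^\sharp$ is a frame.

The surjection $\pi(x,j)=x$ maps each flow isomorphically onto a flow, which gives the p-morphism conditions for $\bef$ and $\bef^{-1}$. It maps $S^\sharp(x,j)=S(x)\times\{x\}$ onto $S(x)$, which gives the condition for $S$.
\end{proof}

\begin{theorem}[The other seven properties]\label{thm:seven}
Non-totality, injectivity, constancy, monotonicity, antitonicity, strict monotonicity and strict antitonicity are undefinable in each of the five order types.
\end{theorem}

\begin{proof}
Let $\Sigma$ have the single flow $\{0,1,2\}$, with the usual order, taken reflexive or strict as the type requires. Let its function be
\[
f(0)=0,\qquad f(1)=1,\qquad f(2)=0.
\]
This function is total, repeats a value, rises and falls, so it has none of the seven properties. Every function of $\Sigma^\sharp$ is defined at exactly one point of a three-point flow. It is therefore non-total, and it has the other six properties vacuously. Apply Lemma~\ref{lem:cover}.
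\end{proof}

Theorems~\ref{thm:two} and~\ref{thm:seven} together give the classification, including its extension to the strict interpretation in \cite[Section~3.2]{B26}.

\begin{theorem}[Main Classification Theorem; {\cite[Theorem~3.7]{B26}}]\label{thm:main}
Let $P$ be one of the nine properties and let $\Or$ be one of $\PRE$, $\sPRE$, $\PO$, $\LO$, $\sLO$. Under either interpretation of $G,H$, the property $P$ is definable in $\Or$ iff $P$ is totality or surjectivity and $\Or$ is $\LO$ or $\sLO$.
\end{theorem}

For six of the properties, splitting gives more than undefinability.

\begin{corollary}\label{cor:logic}
Let $P$ be injectivity, constancy, monotonicity, antitonicity, strict monotonicity or strict antitonicity. A formula valid in all frames of type $\Or$ that have $P$ is valid in all frames of type $\Or$.
\end{corollary}

\begin{proof}
For every $\Sigma$ of type $\Or$, the frame $\Sigma^\sharp$ is of type $\Or$, has $P$ and covers $\Sigma$.
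\end{proof}

\section{Structural Restrictions: Minimal and Uniform-Domain Frames}\label{sec:minimal}

Splitting produces functions with the same source and different domains. We now consider the classes of \cite[Section~4]{B26} in which this is forbidden. They can all be treated together.

\begin{definition}
A frame is \emph{uniform} (U-Dom) if functions with the same source flow have the same domain. It is \emph{minimal} if it has at most two flows and at most one function. In particular, minimal frames are uniform.
\end{definition}

We say that \emph{time is strict} if the order type is $\sPRE$ or $\sLO$, or if the interpretation is strict. In that case $\bef$ is $<$; otherwise $\bef$ is $\le$.

\begin{lemma}[Pairs of arguments]\label{lem:pairs}
Let $\Sigma$ be uniform, and let $\alpha,\beta$ be relations on $X$ that only relate points of the same flow. Let $[\alpha]A$ and $[\beta]A$ be true at $x$ when $A$ is true throughout $\alpha(x)$ and $\beta(x)$, respectively. Then
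\[
(\lozenge\top\land\square[\beta]p)\to[\alpha]\square p
\]
is valid in $\Sigma$ iff $x\,\alpha\,y$ implies $f(x)\,\beta\,f(y)$ for all $f\in\mathcal F$ and $x,y\in\Dom(f)$.
\end{lemma}

\begin{proof}
At $x$, the antecedent says that $S(x)\ne\varnothing$ and $\beta(S(x))\subseteq h(p)$. The consequent says that $S(\alpha(x))\subseteq h(p)$. So the formula is valid iff $S(\alpha(x))\subseteq\beta(S(x))$ whenever $S(x)\ne\varnothing$.

Take such an $x\in T_w$ and compare the two sets inside a flow $T_v$. If there is no function $f_{wv}$, neither set meets $T_v$. If $f=f_{wv}$ exists, then $x\in\Dom(f)$ by uniformity, and the inclusion reads $f(\alpha(x)\cap\Dom(f))\subseteq\beta(f(x))$. Since every $x\in\Dom(f)$ has $S(x)\ne\varnothing$, this is the stated condition.
\end{proof}

\begin{theorem}[Restricted frames; cf.\ {\cite[Section~4]{B26}}]\label{thm:minimal}
Let $\Or$ be one of the five order types. Let $\mathbb K$ be a class of uniform frames of type $\Or$ that contains all minimal frames of type $\Or$. In $\mathbb K$:
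\begin{enumerate}
\item totality, non-totality, surjectivity and constancy are each definable iff $\Or$ is linear;
\item injectivity is definable iff $\Or$ is linear and time is strict;
\item monotonicity and antitonicity are definable;
\item strict monotonicity and strict antitonicity are each definable iff time is strict.
\end{enumerate}
\end{theorem}

\begin{proof}
\textsc{i. Positive cases.}
For linear $\Or$, totality and surjectivity are covered by Theorem~\ref{thm:two}. The formula $\neg U\lozenge\top$ is then valid iff every flow has a point at which no function is defined. By uniformity, this holds iff no function is total. The other six properties are instances of Lemma~\ref{lem:pairs}, as listed in Table~\ref{tab:pairs}.

\begin{table}[ht]
\centering\small
\caption{Instances of Lemma~\ref{lem:pairs}. All relations are taken inside flows.}\label{tab:pairs}
\smallskip
\begin{tabular}{lccccl}
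\toprule
Property & $\alpha$ & $\beta$ & $[\alpha]A$ & $[\beta]A$ & Hypothesis\\
\midrule
Monotonicity & $\le$ & $\le$ & $A\land GA$ & $A\land GA$ & none\\
Antitonicity & $\le$ & $\ge$ & $A\land GA$ & $A\land HA$ & none\\
Strict mon. & $<$ & $<$ & $GA$ & $GA$ & strict time\\
Strict ant. & $<$ & $>$ & $GA$ & $HA$ & strict time\\
Constancy & all pairs & $=$ & $UA$ & $A$ & linear\\
Injectivity & $\ne$ & $\ne$ & $HA\land GA$ & $HA\land GA$ & linear, strict time\\
\bottomrule
\end{tabular}
\end{table}

\smallskip\noindent
\textsc{ii. Negative cases.}
All the frames below are minimal.

\emph{Totality, non-totality and surjectivity, for non-linear $\Or$.} The frames $\Sigma_1,\Sigma_2$ in the proof of Theorem~\ref{thm:two} validate the same formulas and differ on each of these properties.

\emph{Constancy, for non-linear $\Or$.} Take a one-point flow and a two-point flow, both discrete and each with its identity function. Both maps from the first frame to the second are p-morphisms, so the first covers the second. Only the first has a constant function, and Lemma~\ref{lem:cover} applies.

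\emph{Injectivity and the strict monotonicity conditions.} Let $\Sigma$ consist of two two-point flows and a bijection from the first to the second. Let $\Sigma'$ result from collapsing the second flow to a point. The collapsing map is a p-morphism whenever $\bef$ is reflexive in both frames or empty in both, and the function of $\Sigma'$ is not injective.

For non-linear $\Or$, take discrete orders; Lemma~\ref{lem:cover} then excludes injectivity. If time is not strict, take reflexive chains and choose the bijection increasing or decreasing. The function of $\Sigma'$ is neither strictly increasing nor strictly decreasing, so Lemma~\ref{lem:cover} excludes injectivity, strict monotonicity and strict antitonicity.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

The classification reflects the fact that truth depends only on the relations $\bef$ and $S$, while the properties also depend on how points are grouped into flows and arrows into functions. Linearity lets formulas range over a whole flow, which suffices for totality and surjectivity. With unrestricted domains, splitting defeats the other seven properties. Uniformity blocks splitting, and the six conditions on pairs of arguments then become instances of one formula, under the hypotheses in Table~\ref{tab:pairs}.

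The method is not tied to the nine properties. By Lemmas~\ref{lem:cover} and~\ref{lem:split}, a property that is definable in $\Or$ and holds of all one-point functions between flows of type $\Or$ must hold of all partial functions with nonempty domain between such flows. A description of all definable properties of a single function over linear flows would be a natural next step.

\end{document}
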